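# Polynomial Time Learning of All Infinite Context-Free Languages Using Superset and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Elementary formal systems (EFSs) are logic programs on strings, and the regular EFSs generate exactly the context-free languages. Kato, Matsumoto and Miyahara learned certain regular EFSs with two clauses using superset and membership queries. We show that every regular EFS with an infinite language, whatever its number of clauses, is exactly identifiable in deterministic polynomial time using superset and equivalence queries. The superset oracle only answers "yes" or "no", all queries are regular EFSs, and no information about derivations is given. The output is an EFS of minimum size. The same holds for hereditary EFSs with bounded arity and boundedly many variable occurrences in each head. Infiniteness is essential: the regular EFSs with finite languages are identifiable in polynomial time if and only if P = NP. We also show that superset and membership queries alone require exponentially many queries already for eleven clauses.

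**key words:** query learning, elementary formal systems, context-free languages, superset queries

## 1. Introduction

Elementary formal systems describe languages by Horn clauses whose terms are strings of constants and variables. They provide a common framework for learning patterns, grammars and logic programs [4]. For example, $\Gamma_1=\{p(ab)\leftarrow,\ p(axb)\leftarrow p(x)\}$ generates $\{a^nb^n\mid n\ge1\}$. Adding $p(xy)\leftarrow p(x),p(y)$ gives an EFS $\Gamma_2$ for the balanced strings of brackets $a,b$. Both EFSs are *regular*, which is the EFS counterpart of being context-free.

Kato, Matsumoto and Miyahara [12] showed that superset queries make some recursive EFSs efficiently learnable. Their class $rEFS$ allows one predicate symbol and two clauses, over at least five letters. The base clause of a recursive system must contain a variable, so neither $\Gamma_1$ nor $\Gamma_2$ is in $rEFS$. We ask how far polynomial time learning with superset queries extends.

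We prove that, together with equivalence queries, it extends to **every infinite context-free language**, and to the infinite languages of the classes $HEFS(k,r)$ of hereditary EFSs. It does not extend to the finite context-free languages unless P = NP. Thus infinite targets are easier to learn than finite ones.

The proof has two parts. First, we give a deterministic learning algorithm that uses an auxiliary $\Sigma_2^p$ oracle. Second, we show that the superset oracle of any infinite target can replace the auxiliary oracle, through queries that concern only the lengths of strings.

As usual in query learning, we bound the work of the learner and not that of the teacher, who must answer computationally hard questions. Our setting differs from [12] in that equivalence queries are allowed and the running time may depend on the lengths of their counterexamples. Theorem 5 shows that the queries of [12] are insufficient even for a fixed number of clauses.

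Earlier polynomial time algorithms for general context-free grammars use information about the hidden grammar, such as its nonterminals [1] or the shapes of its derivation trees [16]. Algorithms that see only the language treat subclasses, for example [11]. Similarly, the algorithms for hereditary EFSs in [17] ask about auxiliary predicates or entailed clauses. With membership and equivalence queries alone, both problems are cryptographically hard [3], [17]. To our knowledge, no polynomial time algorithm was known for all infinite context-free languages under any combination of the queries of [2].

The closest work concerns Boolean functions. Bshouty et al. [7] learn circuits in randomized polynomial time, using subset and superset queries on arbitrary circuits to simulate an NP oracle. The idea of computing with inclusion queries is theirs, as is the use of an intersection of unions of candidates in Lemma 4. Balcázar, Castro and Guijarro [5] showed that polynomially many proper subset and superset queries suffice for DNF formulas. Köbler and Lindner made this polynomial time with a $\Sigma_3^p$ oracle [14], and showed that a $\Sigma_2^p$ oracle suffices for membership and equivalence queries [13]. We need the level $\Sigma_2^p$ for superset queries, because that is what lengths supply. Here we build on the theorem of Chistikov and Majumdar [10] that universality of unary context-free languages is $\Pi_2^p$-hard. Our NP-hardness proof adapts the graph product method of [8], [9] to grammars.

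Sections 2 and 3 define the classes and the learning model. Section 4 gives the algorithm, and Sect. 5 the hardness results.

## 2. Preliminaries

We fix a finite alphabet $\Sigma$ and a unary predicate symbol $p$, and write $\mathbb N=\{0,1,\dots\}$. A *pattern* is a nonempty string of letters and variables. An *atom* has the form $q(\pi_1,\dots,\pi_n)$, where $q$ is a predicate symbol of arity $n$ and the $\pi_i$ are patterns. An *EFS* is a finite set of *clauses* $A\leftarrow B_1,\dots,B_t$ $(t\ge0)$ made of atoms, with *head* $A$ and *body* $B_1,\dots,B_t$.

The language $L(\Gamma)$ consists of the $w\in\Sigma^+$ such that $p(w)$ follows from $\Gamma$ by substituting nonempty strings for variables and applying modus ponens. The *size* $|\Gamma|$ is the number of occurrences of predicate symbols, letters and variables in $\Gamma$. We put $U_m=\{w\in\Sigma^+\mid |w|\le m\}$ and $L_m(\Gamma)=L(\Gamma)\cap U_m$.

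**Definition 1** ([4], [15]): A clause is *regular* if it has the form $q(\pi)\leftarrow q_1(x_1),\dots,q_t(x_t)$, where no variable occurs twice in $\pi$ and $x_1,\dots,x_t$ are distinct variables of $\pi$. A clause is *hereditary* if each pattern in its body is a substring of a pattern in its head.

$REG$ is the class of EFSs whose clauses are regular. $HEFS(k,r)$ is the class of EFSs whose clauses are hereditary, with at most $k$ variable occurrences in each head and all arities at most $r$.

**Example 1:** $\Gamma_1$, $\Gamma_2$ and all members of $rEFS$ are in $REG$. The EFS
$$\{p(xyz)\leftarrow q(x,y,z),\quad q(ax,by,cz)\leftarrow q(x,y,z),\quad q(a,b,c)\leftarrow\}$$
is in $HEFS(3,3)$ and generates $\{a^nb^nc^n\mid n\ge1\}$.

A regular clause becomes a context-free rule for $q$ when we replace each $x_i$ in $\pi$ by $q_i$, and every other variable by a nonterminal $Z$ with rules $Z\to a\mid aZ$ $(a\in\Sigma)$. Conversely, a grammar in Chomsky normal form can be read as a regular EFS. So, apart from the empty string, the two formalisms translate into each other in polynomial time.

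Throughout, $\mathcal C$ is either $REG$ or $HEFS(k,r)$ for fixed $k\ge2$ and $r\ge1$. A regular EFS with at most two variables in each clause is called *basic*. Basic EFSs belong to every such $\mathcal C$.

**Lemma 1:** For $\Gamma,\Gamma'\in\mathcal C$, the following can be done in polynomial time.

1. Decide whether a given $w$ is in $L(\Gamma)$.
2. Construct $\Gamma\oplus\Gamma'\in\mathcal C$, of size $|\Gamma|+|\Gamma'|+O(1)$, generating $L(\Gamma)\cup L(\Gamma')$.
3. Given a finite automaton for $I\subseteq\Sigma^+$, construct members of $\mathcal C$ generating $I$ and $L(\Gamma)\cap I$.

**Proof.** (1) For $REG$, use context-free parsing. For $HEFS(k,r)$, a proof of $p(w)$ substitutes only substrings of $w$. Each clause has at most $|w|^{2k}$ such instances, and we apply forward chaining to them.

(2) Rename the predicate symbols apart, with the two copies of $p$ becoming $q$ and $q'$. Add $p(x)\leftarrow q(x)$ and $p(x)\leftarrow q'(x)$.

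(3) A right-linear grammar gives a basic EFS. For the intersection, use the standard product construction in $REG$, and the clause $p(x)\leftarrow q(x),q'(x)$ in $HEFS(k,r)$. □

Up to renaming, the members of $\mathcal C$ of size at most $s$ can be encoded by bit strings of a common length $\ell=\ell(s)\ge1$, polynomial in $s$. Let $\mathcal C_s$ be the set of these codes. It is recognizable in polynomial time, and $|\mathcal C_s|\le2^\ell$. We identify a code with its EFS.

## 3. Learning Model

Let $\Gamma_*\in\mathcal C$ be the target, a nonempty set of clauses, and let $L_*=L(\Gamma_*)$. We use the following queries [2], where $\Gamma\in\mathcal C$ and $w\in\Sigma^+$.

1. A *superset query* asks whether $L(\Gamma)\supseteq L_*$.
2. A *subset query* asks whether $L(\Gamma)\subseteq L_*$.
3. A *membership query* asks whether $w\in L_*$.
4. An *equivalence query* asks whether $L(\Gamma)=L_*$. A negative answer comes with an arbitrary *counterexample* from the symmetric difference.

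An algorithm *identifies* a class of targets *in polynomial time* if it always outputs some $\Gamma\in\mathcal C$ with $L(\Gamma)=L_*$, and at every moment its running time is bounded by a fixed polynomial in $|\Gamma_*|$ and the length of the longest counterexample received so far. The algorithm is not given $|\Gamma_*|$.

Our superset and subset queries are *restricted*: the answer is only "yes" or "no". This matters for infinite targets. If superset queries returned counterexamples, a query for $U_{2^n}$ would force an exponentially long one and make the time bound vacuous.

A membership query can be replaced by one superset query, since $w\in L_*$ if and only if $\Sigma^+-\{w\}\not\supseteq L_*$.

## 4. Learning of EFSs with Infinite Languages Using Queries

We state the main theorem first and prove it after the necessary lemmas.

**Theorem 1:** Let $\mathcal C$ be $REG$, or $HEFS(k,r)$ with $k\ge2$ and $r\ge1$. A deterministic algorithm identifies every $\Gamma_*\in\mathcal C$ with an infinite language in polynomial time, using restricted superset queries and equivalence queries. Its output has minimum size among the members of $\mathcal C$ that generate $L_*$.

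Short witnesses can be recovered from restricted queries.

**Lemma 2:** Let $\Gamma\in\mathcal C$ and $m\ge1$. In time polynomial in $|\Gamma|$ and $m$, superset queries find a string in $L_m(\Gamma_*)-L(\Gamma)$ or show that there is none. Subset queries do the same for $L_m(\Gamma)-L_*$.

**Proof.** Order $\Sigma^+$ by length and then lexicographically. Let $I_z$ be the set of strings up to and including $z$. Both $I_z$ and $\Sigma^+-I_z$ have automata with $O(|z|)$ states. The superset query for $L(\Gamma)\cup(\Sigma^+-I_z)$ is answered "no" exactly when $I_z$ meets $L_*-L(\Gamma)$. The subset query for $L(\Gamma)\cap I_z$ is answered "no" exactly when $I_z$ meets $L(\Gamma)-L_*$. Use binary search over $z\in U_m$. □

Up to Theorem 2 we allow an auxiliary $\Sigma_2^p$ oracle. It decides statements $\exists\alpha\forall\beta\,P(\alpha,\beta)$, where $P$ is a Boolean circuit. By fixing bits one at a time, it also finds a witness $\alpha$. The next lemma uses the hashing method of Sipser [18] and Stockmeyer [19]; see [13] for related uses in learning.

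**Lemma 3:** Let circuits be given for a nonempty set $A\subseteq\{0,1\}^n$ and for a relation $x\in W(\alpha,\beta)$, where $\alpha,\beta,x\in\{0,1\}^n$. Put
$$f(\alpha)=\max_\beta|W(\alpha,\beta)|,\qquad f_*=\min_{\alpha\in A}f(\alpha).$$
Given $q\ge1$ in unary, we can find $\alpha\in A$ with $f(\alpha)\le(1+1/q)f_*$ in polynomial time with a $\Sigma_2^p$ oracle.

**Proof.** The statement $f_*=0$ is a $\Sigma_2^p$ statement. If it holds, we return a witness. So assume $f_*\ge1$.

Choose a polynomially bounded $t$ with $(1+1/q)^t\ge4N$, where $N=(t+1)n+1$. Write $W^t$ for the $t$-th Cartesian power of $W(\alpha,\beta)$. For $0\le j\le tn$, consider the following statement.

> $P_j$: There are $\alpha\in A$ and linear maps $h_1,\dots,h_N:\mathbb F_2^{tn}\to\mathbb F_2^{j+1}$ such that, for all $\beta$, all $x\in W^t$ and all $y_1,\dots,y_N\in W^t-\{x\}$, some $i$ satisfies $h_i(x)\ne h_i(y_i)$.

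This is a $\Sigma_2^p$ statement. It says that every $x\in W^t$ is *isolated* by some $h_i$, meaning that no other element of $W^t$ has the same image under $h_i$.

Suppose $f_*^t\le2^j$. Take an optimal $\alpha$ and independent random maps. For fixed $\beta$ and $x$, each map fails to isolate $x$ with probability at most $2^j/2^{j+1}=1/2$. There are at most $2^{N-1}$ pairs $(\beta,x)$, so the total failure probability is at most $1/2$. Hence $P_j$ holds.

Find the least $j$ for which $P_j$ holds, together with a witness $\alpha$. By the previous paragraph, $2^j\le2f_*^t$. Sending $x$ to $(i,h_i(x))$, where $h_i$ isolates $x$, is injective. Therefore
$$f(\alpha)^t\le N2^{j+1}\le4Nf_*^t\le(1+1/q)^tf_*^t.\qquad\square$$

Fix $s$ and $m$, and let $d$ be the least integer with $2^d>2|U_m|$. Thus $d=O(m)$. For a set $E\subseteq U_m\times\{0,1\}$ of labeled examples, let $V$ be the set of members of $\mathcal C_s$ consistent with $E$. For a $d\times d$ matrix $M=(\Gamma_{ij})$ with entries in $V$, define
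$$F(M)=\bigcap_{i=1}^d\ \bigcup_{j=1}^d L_m(\Gamma_{ij}).$$
We want every error of $F(M)$ to eliminate many candidates.

**Condition A:** For every $w\in U_m$, at most $(1-\frac1{12d})|V|$ members of $V$ disagree with $F(M)$ on $w$.

**Lemma 4:** If $V\ne\emptyset$, a matrix satisfying Condition A can be found with a $\Sigma_2^p$ oracle in time polynomial in $s$, $m$ and $|E|$.

**Proof.** Call $(w,b)\in U_m\times\{0,1\}$ *rare* if fewer than $|V|/(6d)$ members of $V$ give $w$ the label $b$. Choose the entries of $M$ independently and uniformly from $V$. The probability that at least $d$ entries agree with a given rare pair is at most
$$\binom{d^2}{d}(6d)^{-d}\le(e/6)^d<2^{-d}.$$
There are fewer than $2^d$ pairs. So for some $M$, no rare pair agrees with $d$ entries.

For every $w\in U_m$, at least $d$ entries agree with $F(M)$ on $w$: one in each row if $w\in F(M)$, and a whole row otherwise. Thus, for this $M$, the pair formed by $w$ and its label in $F(M)$ is never rare.

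Apply Lemma 3 with $A=V^{d\times d}$, letting $W(M,w)$ be the set of members of $V$ that disagree with $F(M)$ on $w$. Lemma 1 supplies the circuits. We have shown that $f_*\le(1-\frac1{6d})|V|$, so $q=12d$ gives Condition A. □

The set $F(M)$ need not have a small regular EFS. We therefore try to cover it by languages of candidates. For the part $R\subseteq U_m$ that is still uncovered, we use a test set $T\subseteq R$ with the following property.

**Condition B:** Every $\Gamma\in\mathcal C_s$ with $T\subseteq L(\Gamma)$ satisfies $|R-L(\Gamma)|\le|R|/2$.

**Lemma 5:** Given a circuit for a nonempty $R\subseteq U_m$, a set $T\subseteq R$ with $|T|\le3\ell$ satisfying Condition B can be found in polynomial time with a $\Sigma_2^p$ oracle.

**Proof.** We argue as in [6]. Draw $3\ell$ independent uniform elements of $R$. If $|R-L(\Gamma)|>|R|/4$, then $L(\Gamma)$ contains them all with probability less than $(3/4)^{3\ell}<2^{-\ell}$. Hence some tuple $T$ is contained in $L(\Gamma)$ for no such $\Gamma\in\mathcal C_s$.

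Apply Lemma 3 with $A=R^{3\ell}$ and $q=1$. Let $W(T,\Gamma)=R-L(\Gamma)$ if $\Gamma\in\mathcal C_s$ and $T\subseteq L(\Gamma)$, and let it be empty otherwise. Since $f_*\le|R|/4$, the result satisfies Condition B. □

The procedure PHASE of Fig. 1 combines the two conditions. If one of its searches marked "find" yields nothing, or yields a syntactically invalid object, it returns "fail".

```
Procedure PHASE(s, m)
begin
  E := ∅;
  for round := 1 to 12dℓ do begin
1   find M = (Γ_ij) satisfying Condition A;   F := F(M);
2   for i := 1 to d do
      if Lemma 2 gives w in L_m(Γ*) − L(Γ_i1 ⊕ ... ⊕ Γ_id) then
        add (w,1) to E and start the next round;
    Δ := the empty EFS;
3   while R := F − L(Δ) is nonempty, at most d times, do begin
      find T ⊆ R satisfying Condition B;
      if some w in T is not in L* then
        add (w,0) to E and start the next round;
      find Γ in C_s with T ⊆ L_m(Γ) ⊆ F;
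      Δ := Δ ⊕ Γ
    end;
4   ask the equivalence query Δ;
    if the answer is "yes" then return Δ;
    let w be the counterexample;
    if |w| > m then return w else add (w,0) to E
  end;
  return "fail"
end.
```
**Fig. 1** Procedure PHASE.

**Lemma 6:**

1. Whatever answers the auxiliary oracle gives, PHASE$(s,m)$ halts in time polynomial in $s$ and $m$, apart from reading one counterexample longer than $m$. It returns an EFS for $L_*$, such a counterexample, or "fail".
2. If $s\ge|\Gamma_*|$ and the auxiliary answers are correct, it does not return "fail".

**Proof.** (1) All loops have polynomial bounds. Lemmas 4 and 5 use polynomially many oracle calls of polynomial size, regardless of the answers. Testing $R$ for emptiness and finding $\Gamma$ in Step 3 are also $\Sigma_2^p$ tasks. An EFS is returned only after the equivalence oracle has accepted it.

(2) Suppose that the labels in $E$ are correct at the start of a round. Then $\Gamma_*\in V$, so Step 1 succeeds. We claim that the round returns an EFS, returns a long counterexample, or adds a correctly labeled string on which $F$ is wrong.

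A string found in Step 2 lies in $L_*-F$, as claimed. If none is found, every row of $M$ covers $L_m(\Gamma_*)$, and so
$$L_m(\Gamma_*)\subseteq F.\tag{1}$$

A string added in Step 3 lies in $F-L_*$, again as claimed. If no string is added in an iteration, then $T\subseteq L_m(\Gamma_*)\subseteq F$. So the search for $\Gamma$ succeeds, because $\Gamma_*$ is a solution. By Condition B, whichever solution is found covers at least half of $R$. Since $|R|<2^d$ and every chosen $L_m(\Gamma)$ lies in $F$, Step 4 is reached only with $L_m(\Delta)=F$. By (1), a counterexample of length at most $m$ then lies in $F-L_*$. This proves the claim.

When such a string is added, only candidates that disagree with $F$ on it remain in $V$. By Condition A, $12d\ell$ completed rounds would leave
$$|V|\le2^\ell\left(1-\tfrac1{12d}\right)^{12d\ell}\le(2/e)^\ell<1.$$
This contradicts $\Gamma_*\in V$. □

```
Algorithm LEARN
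begin
  s := 1;  m := 1;
  repeat
    call PHASE(s, m);
    if it returns "fail" then s := s + 1;
    if it returns a string w then m := |w|
  until it returns an EFS Δ;
  loop
    find Γ in C of minimum size with L_m(Γ) = L_m(Δ);
    ask the equivalence query Γ;
    if the answer is "yes" then output Γ and halt;
    m := the length of the counterexample
  end
end.
```
**Fig. 2** Algorithm LEARN.

**Theorem 2:** With a $\Sigma_2^p$ oracle, LEARN identifies every $\Gamma_*\in\mathcal C$ in polynomial time using restricted superset queries and equivalence queries. Its output has minimum size.

**Proof.** By Lemma 6, $s$ never exceeds $|\Gamma_*|$. The value of $m$ is 1 or the length of a counterexample already received. Each call of PHASE except the last increases $s$ or $m$. So the first loop respects a polynomial bound at every moment. It ends, because for large $m$ any member of $\mathcal C_s$ that is wrong on some string is wrong on a string of $U_m$, and the same is true of the finitely many languages that are unions of languages of $\mathcal C_s$. More precisely, to make termination independent of the teacher's choices, we never repeat an equivalence query for a union already refuted. We store all counterexamples, and when a stored one refutes $\Delta$, we use it in Step 4 without asking. Stored counterexamples have length at most $m$, so Lemma 6 is unaffected. Each query actually asked then concerns a new language among these finitely many unions. Hence $m$ increases only finitely often.

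The first loop therefore ends with $L(\Delta)=L_*$, and $|\Delta|$ is polynomially bounded. In the second loop, $\Gamma$ is found by $\Sigma_2^p$ searches in $\mathcal C_1,\mathcal C_2,\dots$ in turn. Every EFS in $\mathcal C$ for $L_*$ is a solution, so $\Gamma$ is no larger than any of them. Each counterexample is longer than the current $m$, which gives the time bound. It also excludes the current $\Gamma$ from all later searches. Since $\mathcal C_{|\Gamma_*|}$ is finite, the loop ends. □

We now remove the auxiliary oracle. A *sentence* is a formula
$$\Phi=\forall x_1\cdots x_n\,\exists y_1\cdots y_{n'}\ (C_0\wedge\dots\wedge C_{c-1}),$$
where each $C_j$ is a disjunction of at most three literals. Deciding the truth of a sentence is $\Pi_2^p$-complete [20]. The case $D=1$ of the next lemma is essentially the hardness theorem of [10]. We include a proof of the scaled form that we need.

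**Lemma 7:** Given a sentence $\Phi$ and a power of two $D$ in binary, we can construct in polynomial time a basic EFS for a language $K(\Phi,D)$ with the following properties.

1. If $\Phi$ is true, then $K(\Phi,D)=\Sigma^+$.
2. If $\Phi$ is false, then for some $a\in\mathbb N$ the language $K(\Phi,D)$ has no string $w$ with $aD<|w|\le(a+1)D$.

**Proof.** An *expression* is built from sets $\{i\}$ $(i\ge0)$ and $i\mathbb N$ $(i\ge1)$, with $i$ in binary, by union and elementwise sum. For an expression $S$, put $[S]=\{w\in\Sigma^+\mid |w|\in S\}$.

A basic EFS for $[S]$ is computable in polynomial time, with one predicate symbol for each subexpression. We have $[\{0\}]=\emptyset$ and $[\{1\}]=\Sigma$. Repeated doubling gives $[\{i\}]$ with $O(\log i)$ auxiliary clauses of the form $q(xy)\leftarrow q'(x),q''(y)$. Also $[i\mathbb N]=[\{i\}]^+$, and unions are immediate. Finally, $[S+S']$ consists of $[S][S']$, together with $[S]$ if $0\in S'$ and $[S']$ if $0\in S$. Whether a subexpression contains 0 is computed bottom-up.

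Let $B=8^c$ and $\tau=\sum_{j<c}3\cdot8^j$. For a literal $\lambda$, let $\omega(\lambda)$ be the sum of $8^j$ over those $j$ for which $C_j$ contains $\lambda$. Define
$$S_0=\sum_{i=1}^n\{\omega(\neg x_i),\ \omega(x_i)+2^{i-1}B\}+\sum_{i=1}^{n'}\{\omega(\neg y_i),\ \omega(y_i)\}+\sum_{j<c}\{0,\ 8^j,\ 2\cdot8^j\}.$$
The elements of $S_0$ are the numbers $\xi B+\sum_j(t_j+e_j)8^j$ obtained from a truth assignment and numbers $e_j\in\{0,1,2\}$. Here $\xi<2^n$ has the binary digits $x_i$, and $t_j\le3$ is the number of true literals in $C_j$. No carries occur, and $t_j+e_j=3$ is attainable exactly when $t_j\ge1$. So $\xi B+\tau\in S_0$ if and only if the assignment $\xi$ extends to a satisfying assignment.

The set $Q=\{0,\dots,B-1\}-\{\tau\}$ has an expression of polynomial size: it is the union over $j<c$ of the sets of numbers below $B$ whose $j$-th octal digit is not 3. Put
$$S=S_0\cup(Q+B\mathbb N)\cup(\{2^nB\}+\mathbb N).$$
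The last two sets together omit exactly the numbers $\xi B+\tau$ with $\xi<2^n$. Hence $S=\mathbb N$ if and only if $\Phi$ is true.

Multiplying all constants by $D$ gives an expression for $D\cdot S$. Moreover, $\{1,\dots,D\}=\{1\}+\sum_{i<\log_2D}\{0,2^i\}$. We take $K(\Phi,D)=[D\cdot S+\{1,\dots,D\}]$. Then (1) holds, and any $a\notin S$ gives (2). □

**Lemma 8:** Let $L$ be an infinite language generated by a regular EFS of size at most $s$, and let $D=2^{s(s+2)}$. For every $a\in\mathbb N$, some $w\in L$ satisfies $aD<|w|\le(a+1)D$.

**Proof.** The corresponding grammar has at most $s+1$ nonterminals and right-hand sides of length at most $s+1$. So the pumping lemma holds with the constant $(s+1)^{s+2}\le D$.

Take a shortest string of $L$ that is longer than $D$, with pumping decomposition $uvxyz$. Put $i=|uxz|$ and $j=|vy|$. Then $1\le j\le D$. Since $uxz\in L$ is shorter, $1\le i\le D$. The language has strings of all lengths $i,i+j,i+2j,\dots$, and this progression meets each of the intervals. □

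**Lemma 9:** There is a polynomial time procedure that, given a sentence $\Phi$ and $s$ in unary, asks one superset query and has the following property. If $L_*$ is infinite and is generated by some member of $\mathcal C_s$, then the answer is "yes" exactly when $\Phi$ is true.

**Proof.** For $\mathcal C=REG$, ask about $K(\Phi,2^{s(s+2)})$ and apply Lemmas 7 and 8.

For $\mathcal C=HEFS(k,r)$, take the EFS for $K(\Phi,1)$ and rename $p$ to a new symbol $q$. Add the hereditary clauses
$$p(a)\leftarrow q(a),\qquad p(xa)\leftarrow p(x),q(xa)\qquad(a\in\Sigma).$$
The result generates the strings all of whose nonempty prefixes lie in $K(\Phi,1)$. This language is $\Sigma^+$ if $\Phi$ is true. Otherwise it is finite and cannot contain $L_*$. □

**Proof of Theorem 1.** Run LEARN, storing counterexamples as in the proof of Theorem 2. Translate the negation of each question to the auxiliary oracle into a sentence, and answer it by Lemma 9. Use the parameter $s$ during PHASE$(s,m)$ and the parameter $|\Delta|$ in the second loop. The overhead is polynomial.

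While $s<|\Gamma_*|$, the simulated answers may be wrong. By Lemma 6(1), these calls still respect the time bound and never return a wrong EFS. When $s=|\Gamma_*|$, the answers are correct by Lemma 9, so the call does not fail. Thus the analysis of the first loop in Theorem 2 remains valid.

In the second loop, $\Delta$ generates $L_*$. So Lemma 9 applies with the parameter $|\Delta|$, and all simulated answers are correct. The rest of the proof of Theorem 2 applies unchanged. □

If only strings up to a given length matter, no counterexamples are needed.

**Corollary 1:** Let $L_*$ be infinite. Given $m$, restricted subset and superset queries suffice to find $\Delta\in\mathcal C$ with $L_m(\Delta)=L_m(\Gamma_*)$ in deterministic time polynomial in $|\Gamma_*|$ and $m$.

**Proof.** Run PHASE$(s,m)$ for $s=1,2,\dots$, using Lemma 9. Replace the equivalence query by a comparison on $U_m$, carried out by Lemma 2. By the proof of Lemma 6, some call with $s\le|\Gamma_*|$ succeeds. □

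For $\mathcal C=REG$, every language in a superset query of LEARN contains all strings beyond an explicit length. So these queries are decidable from $\Gamma_*$. The algorithm does not exploit the undecidability of context-free inclusion.

## 5. Hardness Results on Learnability

In this section $\mathcal C=REG$. We first show that Theorem 1 needs both the infinite target and the superset oracle.

**Theorem 3:** Let $|\Sigma|\ge2$.

1. The regular EFSs with finite languages are identifiable in polynomial time using the four queries of Sect. 3 if and only if P = NP.
2. If the regular EFSs with infinite languages are identifiable in polynomial time using membership, subset and equivalence queries, then P = NP.

We reduce from approximating the chromatic number $\chi(G)$.

**Theorem 4** (Zuckerman [21]): Let $\varepsilon>0$. If a polynomial time algorithm computes, for each graph $G$ on $n$ vertices, a number between $\chi(G)$ and $n^{1-\varepsilon}\chi(G)$, then P = NP.

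Fix a constant $t\ge6$, and let $G$ have $n$ vertices, where $n$ is sufficiently large. Encode the vertices by distinct *blocks* of $b=\lceil\log_2n\rceil$ letters. For a $t$-tuple $u$ of vertices, let $\langle u\rangle$ be the concatenation of their blocks. Define $L_G$ to be the set of strings $\langle u\rangle\langle v\rangle$ such that

- $u=v$, or
- $u_i$ and $v_i$ are nonadjacent for the least $i$ with $u_i\ne v_i$.

All these strings have length $N=2tb$. The set $\Sigma^N$ has size polynomial in $n$.

**Lemma 10:** $L_G$ has a regular EFS of size $O(n^3b\,\chi(G)^t)$.

**Proof.** Fix an optimal coloring. Consider the following sets of strings $\langle u\rangle\langle v\rangle$.

- For each sequence of $t$ colors, take those in which both $u$ and $v$ have this color sequence.
- For each $i\le t$, each sequence of $i-1$ colors and each pair $(a,a')$ of distinct nonadjacent vertices, take those in which both tuples begin with this color sequence, $u_i=a$ and $v_i=a'$.

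Distinct vertices of the same color are nonadjacent, so each set lies in $L_G$. The sets of the first kind cover the case $u=v$, and those of the second kind cover the rest. There are at most $(1+tn^2)\chi(G)^t$ sets. Each is a concatenation of $2t$ sets of blocks and has a regular EFS of size $O(nb)$. □

For a nonempty vertex set $Y$, let $\alpha(Y)$ be the size of a largest independent subset of $Y$. Put $\rho=\max_Y|Y|/\alpha(Y)$. Removing a largest independent set deletes at least a fraction $1/\rho$ of the remaining vertices. Repeating this gives
$$\chi(G)\le1+\rho\ln n.\tag{2}$$

**Lemma 11:** If $\Gamma\in REG$ and $L(\Gamma)\cap\Sigma^N=L_G$, then $\rho^{t/2-2}\le n^3|\Gamma|$.

**Proof.** Convert $\Gamma$ to a grammar in Chomsky normal form with $O(|\Gamma|)$ nonterminals. Let $Y$ attain $\rho$. For each $w\in Y^t$, fix a parse tree of $\langle w\rangle\langle w\rangle$. Starting at the root, move to a child with the longer yield until the yield has length at most $(t-1)b$. This yield occupies an interval $I$ of length greater than $(t-1)b/2$. So $I$ meets at least $t/2$ and at most $t$ blocks.

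Index the $2t$ blocks by $1,\dots,t,1,\dots,t$. The blocks meeting $I$ have distinct indices. Let $J$ be the set of their indices, omitting those of the first and the last of these blocks. Then $|J|\ge t/2-2$.

The *type* of $w$ consists of the nonterminal reached, the interval $I$, and the two vertices in the omitted blocks. The number of types is $O(|\Gamma|N^2n^2)$, which is at most $n^3|\Gamma|$ for large $n$.

Let $w$ and $w'$ have the same type. Replace the selected subtree for $w$ by that for $w'$. The new tree yields a string $\langle u\rangle\langle v\rangle\in L_G$, where $\{u_j,v_j\}=\{w_j,w'_j\}$ for $j\in J$ and $u_j=v_j$ for $j\notin J$. Consequently, if $w$ and $w'$ differ on $J$, their entries at the least such index in $J$ are nonadjacent.

Now list the entries on $J$ of the tuples of one type, in increasing order of index. Once the earlier entries are fixed, the possible values of the next entry form an independent set. So one type contains at most
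$$\alpha(Y)^{|J|}\,|Y|^{t-|J|}\le|Y|^t\rho^{-(t/2-2)}$$
tuples. Hence there are at least $\rho^{t/2-2}$ types. □

**Proof of Theorem 3.** If P = NP, then $\Sigma_2^p=\mathrm P$, and Theorem 2 gives the algorithm required in (1).

Conversely, suppose that a learner as in (1) or (2) runs in time $(|\Gamma_*|+m)^c$, where $m$ is the longest counterexample length and $c$ is a positive integer. Put $t=36c+22$. Given $G$, simulate the learner for $n^{6c}$ steps. The target language is $L_G$ in case (1), and $L_G\cup\{w\mid|w|>N\}$ in case (2).

Both targets have deterministic finite automata computable in polynomial time. So membership and subset queries can be answered in polynomial time. In case (1), a superset query is answered by parsing every string of $L_G$. When the learner asks an equivalence query $\Gamma$ or outputs $\Gamma$, compare $L(\Gamma)\cap\Sigma^N$ with $L_G$. If they are equal, stop and *accept*. Otherwise an equivalence query receives a counterexample of length $N$.

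Suppose $\chi(G)\le n^{1/t}$. By Lemma 10, the target has a regular EFS of size at most $n^5$. Since $(n^5+N)^c\le n^{6c}$, the simulation accepts.

Suppose the simulation accepts. Then $|\Gamma|\le n^{6c}$, and Lemma 11 gives $\rho^{18c+9}\le n^{6c+3}$. So $\rho\le n^{1/3}$, and $\chi(G)\le\sqrt n$ by (2).

Output $\lfloor\sqrt n\rfloor$ on acceptance and $n$ otherwise. This number lies between $\chi(G)$ and $n^{1-1/t}\chi(G)$. Small graphs are handled directly, and Theorem 4 gives P = NP. □

Finally, we show without any assumption that the result of [12] does not extend to every fixed number of regular clauses.

**Theorem 5:** Let $|\Sigma|\ge3$. Suppose a deterministic algorithm identifies all regular EFSs that have an infinite language and at most eleven clauses, using membership and superset queries. Then, for every $n\ge1$, it asks at least $2^n$ queries on some target of size $O(n)$. This holds even if superset queries return counterexamples.

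**Proof.** Let $a,b,c$ be distinct letters. The four clauses
$$e(a)\leftarrow,\qquad e(b)\leftarrow,\qquad p(xccy)\leftarrow,\qquad p(xyzx')\leftarrow e(y),e(z)$$
generate the infinite language $X=\Sigma^+(\{cc\}\cup\{a,b\}^2)\Sigma^+$. For $v\in\{a,b\}^n$, put
$$z_v=ca\cdot cv_1cv_2\cdots cv_nc\cdot ac.$$
No $z_v$ is in $X$. Adding the clause $p(cacx_1\cdots cx_ncac)\leftarrow e(x_1),\dots,e(x_n)$ gives an EFS $\Gamma_0$ for $X\cup\{z_v\mid v\in\{a,b\}^n\}$.

For $w\in\{a,b\}^n$, let $\Gamma_w$ consist of the first four clauses and the following seven:
$$q_a(cx)\leftarrow e(x),\qquad q_a(xc)\leftarrow e(x),\qquad q_a(cbc)\leftarrow,$$
$$q_b(cx)\leftarrow e(x),\qquad q_b(xc)\leftarrow e(x),\qquad q_b(cac)\leftarrow,$$
$$p(ca\,x_1\cdots x_n\,ac)\leftarrow q_{w_1}(x_1),\dots,q_{w_n}(x_n).$$

We claim that $L(\Gamma_w)=L(\Gamma_0)-\{z_w\}$. Let $ca\cdot u\cdot ac\notin X$ be generated by the last clause. The string $aua$ alternates between $\{a,b\}$ and $c$, and $u$ has exactly $n$ letters from $\{a,b\}$, one from each $x_i$. So the generated string is some $z_v$, and $|u|=2n+1$. Hence some $x_i$ receives a string of length three, which forces $v_i\ne w_i$. Conversely, if $v_i\ne w_i$, the factorization
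$$(cv_1)\cdots(cv_{i-1})(cv_ic)(v_{i+1}c)\cdots(v_nc)$$
shows that $z_v\in L(\Gamma_w)$. This proves the claim.

Run the algorithm on $\Gamma_0$, supplying a counterexample with each negative answer to a superset query. If it asks fewer than $2^n$ queries, some $z_w$ occurs neither in a membership query nor as a counterexample. All answers are then also valid for $\Gamma_w$. The algorithm gives the same output for two different languages, a contradiction. □

## 6. Conclusions

Restricted superset queries and equivalence queries suffice to find a smallest grammar, in the form of a regular EFS, for any infinite context-free language in deterministic polynomial time. The corresponding statement holds in $HEFS(k,r)$ for all $k\ge2$ and $r\ge1$. For finite context-free languages, polynomial time identification is equivalent to P = NP. Table 1 collects the results.

**Table 1** Polynomial time exact learning.

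| Targets | Queries | Result |
|---|---|---|
| $rEFS$ | superset (with counterexamples), membership | possible [12] |
| $REG$, infinite languages | superset, equivalence | possible (Theorem 1) |
| $HEFS(k,r)$, infinite languages | superset, equivalence | possible (Theorem 1) |
| $REG$, finite languages | all four | possible iff P = NP (Theorem 3) |
| $REG$, infinite languages | membership, subset, equivalence | impossible unless P = NP (Theorem 3) |
| $REG$, infinite languages, at most eleven clauses | superset (with counterexamples), membership | impossible (Theorem 5) |

We leave two questions open. One is the least number of clauses for which Theorem 5 holds. The other is whether Theorem 1 has an analogue for nondeterministic finite automata when the queries must also be automata. Lemma 7 does not carry over, since it relies on the ability of small grammars to count to exponentially large numbers.

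## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," Inf. Comput., vol.75, pp.87–106, 1987.

[2] D. Angluin, "Queries and concept learning," Mach. Learn., vol.2, pp.319–342, 1988.

[3] D. Angluin and M. Kharitonov, "When won't membership queries help?," J. Comput. Syst. Sci., vol.50, pp.336–355, 1995.

[4] S. Arikawa, T. Shinohara, and A. Yamamoto, "Learning elementary formal systems," Theor. Comput. Sci., vol.95, pp.97–113, 1992.

[5] J.L. Balcázar, J. Castro, and D. Guijarro, "A new abstract combinatorial dimension for exact learning via queries," J. Comput. Syst. Sci., vol.64, pp.2–21, 2002.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, "Occam's razor," Inf. Process. Lett., vol.24, pp.377–380, 1987.

[7] N.H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, "Oracles and queries that are sufficient for exact learning," J. Comput. Syst. Sci., vol.52, pp.421–433, 1996.

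[8] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer, "Nearly tight approximability results for minimum biclique cover and partition," Proc. ESA 2014, LNCS 8737, 2014.

[9] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs," Proc. FOCS 2014, arXiv:1408.0828.

[10] D. Chistikov and R. Majumdar, "Unary pushdown automata and straight-line programs," Proc. ICALP 2014, arXiv:1403.0509.

[11] A. Clark, "Distributional learning of some context-free languages with a minimally adequate teacher," Proc. ICGI 2010, LNAI 6339, pp.24–37, 2010.

[12] H. Kato, S. Matsumoto, and T. Miyahara, "Learning of elementary formal systems with two clauses using queries," IEICE Trans. Inf. & Syst., vol.E92-D, no.2, 2009.

[13] J. Köbler and W. Lindner, "Oracles in $\Sigma_2^p$ are sufficient for exact learning," Int. J. Found. Comput. Sci., vol.11, 2000.

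[14] J. Köbler and W. Lindner, "The complexity of learning concept classes with polynomial general dimension," Theor. Comput. Sci., vol.350, pp.49–62, 2006.

[15] S. Miyano, A. Shinohara, and T. Shinohara, "Polynomial-time learning of elementary formal systems," New Gener. Comput., vol.18, pp.217–242, 2000.

[16] Y. Sakakibara, "Learning context-free grammars from structural data in polynomial time," Theor. Comput. Sci., vol.76, pp.223–242, 1990.

[17] H. Sakamoto, K. Hirata, and H. Arimura, "Learning elementary formal systems with queries," Theor. Comput. Sci., vol.298, pp.21–50, 2003.

[18] M. Sipser, "A complexity theoretic approach to randomness," Proc. STOC 1983, pp.330–335, 1983.

[19] L. Stockmeyer, "On approximation algorithms for #P," SIAM J. Comput., vol.14, pp.849–861, 1985.

[20] C. Wrathall, "Complete sets and the polynomial-time hierarchy," Theor. Comput. Sci., vol.3, pp.23–33, 1976.

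[21] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," Theory of Computing, vol.3, pp.103–128, 2007.
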